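# APPROXIMATING SMOOTH GENERALIZED $P_0$ VARIATIONAL INEQUALITIES BY LOCALLY MONOTONE ONES: THE THRESHOLD IS TWO VECTOR BLOCKS

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

We determine for which block structures every $C^1$ generalized $P_0$-function, on a compact convex product set with nonempty interior, is a uniform limit of maps that become strongly monotone near each point after their blocks are rescaled. This holds if and only if at most two blocks have dimension greater than one. The number of scalar blocks is irrelevant. If at most one block is nonscalar, continuity suffices in place of differentiability. The approximating maps can be taken to be polynomial. For $C^1$ data we also find the exact number of blocks that must remain coupled by feedback in an approximation. The positive results come from a proximal step with a staircase regularizer. The negative results come from a sum-of-squares condition that passes to uniform limits and fails for an explicit $6\times6$ matrix.

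**Keywords:** diagonal stability; generalized $P_0$-functions; polynomial approximation; proximal point algorithm; sums of squares; variational inequalities

**Mathematics Subject Classification (2020)** 47J20, 90C33, 47H05, 41A29

## 1. Introduction

Variational inequalities (VIs) on Cartesian products include complementarity problems, whose blocks are scalars, and Nash games, whose blocks are the strategy vectors of the players. Facchinei and Pang (1998, 2003) introduced generalized $P_0$-functions to treat such problems without monotonicity. For each pair of points, the monotonicity inequality is required in only one block, which may depend on the pair.

Much of the theory of regularization survives this weakening. Facchinei and Kanzow (1999) and Ravindran and Gowda (2000) extended Tikhonov regularization to $P_0$ problems. Yamashita, Imai and Fukushima (2001) did the same for the proximal point algorithm (PPA), whose monotone theory is in Rockafellar (1976). Tran, Pham and Huynh (2023) treated arbitrary blocks. They showed that the PPA approaches a nonempty bounded solution set when its parameters grow fast enough. These results do not distinguish between scalar and vector blocks, and they raise the question of how far the class really extends beyond monotone problems.

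Multiplying each block of a map by a positive number does not change the solutions of the VI. Call a $C^1$ map *locally scalable* if, near each point, some choice of these weights makes it strongly monotone. Every uniform limit of such maps is a generalized $P_0$-function. We ask whether the converse holds.

The closest published work that we know concerns a single matrix. With two blocks, suitable weights exist by a lemma of Yuan (1990). With three scalar blocks they need not exist, since a $P$-matrix need not be diagonally stable (Barker, Berman & Plemmons, 1978; see Giorgi, 2003, for a survey). Doyle (1982) studied the analogous exactness question for complex block scalings. These results do not decide our question, because the Jacobians of a uniform approximation can be far from those of its limit.

In this paper, the feasible set is a compact convex product with nonempty interior, and $v$ is the number of blocks of dimension at least two. We prove the following.

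- All $C^1$ generalized $P_0$-functions are uniform limits of locally scalable maps if and only if $v\le2$. Polynomial maps then suffice.
- Every $C^1$ generalized $P_0$-function is a uniform limit of maps with block $P$-matrix Jacobians in which no scalar block lies on a feedback cycle. Thus at most $\max\{v,1\}$ blocks are strongly connected at any point, and this bound is optimal.
- If $v\le1$, both approximation statements hold for all continuous generalized $P_0$-functions.

For $v\ge3$, even the regularized subproblems of the PPA can lie outside the closure of the locally scalable maps.

Section 2 collects the definitions and the algebraic tools. Section 3 contains the construction, the obstructions, the classification and its consequences for the PPA. Section 4 lists what remains open.

## 2. Preliminaries

Throughout, $\mathbb R^n=\prod_{j=1}^m\mathbb R^{n_j}$ and $K=\prod_{j=1}^mK^j$, where each $K^j\subset\mathbb R^{n_j}$ is compact and convex with nonempty interior. Block $j$ is a *scalar block* if $n_j=1$ and a *vector block* otherwise. The number of vector blocks is $v$. Superscripts denote blocks and norms are Euclidean. A $C^1$ map on $K$ is the restriction of a $C^1$ map on a neighborhood of $K$.

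### 2.1. Generalized $P_0$ variational inequalities

**Definition 2.1.1.** For $F:K\to\mathbb R^n$, a solution of $\mathrm{VI}(K,F)$ is a point $z^*\in K$ with $\langle F(z^*),z-z^*\rangle\ge0$ for all $z\in K$. The solution set is written $\mathrm{SOL}(K,F)$.

**Definition 2.1.2.** (Facchinei & Pang, 1998) The map $F$ is a *generalized $P_0$-function* on $K$ if, whenever $y\ne z$ in $K$, some index $j$ satisfies
$$y^j\ne z^j\quad\text{and}\quad\langle y^j-z^j,F^j(y)-F^j(z)\rangle\ge0 .$$
It is a *generalized $P$-function* if the inequality can always be made strict. When all blocks are scalar, we omit the word "generalized".

**Proposition 2.1.1.** (Facchinei & Pang, 2003) If $F$ is a continuous generalized $P$-function on the compact set $K$, then $\mathrm{VI}(K,F)$ has exactly one solution.

A *$P$-matrix* is a square matrix $N$ whose principal minors are positive. Equivalently, $\max_i r_i(Nr)_i>0$ for all $r\ne0$ (Fiedler & Pták, 1962).

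**Theorem 2.1.1.** (Gale & Nikaido, 1965; Moré & Rheinboldt, 1973) A $C^1$ map on a box whose Jacobian is everywhere a $P$-matrix is a $P$-function. In particular, it is injective.

### 2.2. Conditions on the Jacobian

For an $n\times n$ matrix $M$ with blocks $M_{jk}$, put $q_j(d)=\langle d^j,(Md)^j\rangle$. The *graph* of $M$ has vertices $1,\dots,m$, with an arc from $k$ to $j$ whenever $j\ne k$ and $M_{jk}\ne0$.

**Definition 2.2.1.**

(a) $M$ is a *block $P$-matrix* if $\max_jq_j(d)>0$ for all $d\ne0$.

(b) $M$ is *scalable* if $\sum_jw_jq_j$ is positive definite for some $w_1,\dots,w_m>0$.

(c) The *feedback size* $\operatorname{fb}(M)$ is the largest number of vertices in a strongly connected component of the graph of $M$.

Thus $\operatorname{fb}(M)=1$ means that $M$ is block triangular in some order of the blocks. Scalable matrices are block $P$-matrices, and they form an open set. Properties (a) and (b) pass to the principal submatrix on any set of blocks.

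**Definition 2.2.2.** A $C^1$ map $F$ on $K$ is *locally scalable* if $DF(z)$ is scalable for every $z\in K$. For an integer $r\ge1$, it belongs to $\mathcal P_r$ if, for every $z\in K$, $DF(z)$ is a block $P$-matrix with $\operatorname{fb}(DF(z))\le r$. The weights and the graph may vary with $z$.

**Lemma 2.2.1.**

(a) Suppose that $M$ is triangular with respect to an ordered partition of the blocks into groups. If its diagonal groups are all block $P$-matrices, or all scalable, then $M$ has the same property.

(b) A block $P$-matrix with $\operatorname{fb}(M)\le2$ is scalable.

*Proof.* (a) By induction it suffices to treat $M=\begin{pmatrix}A&0\\C&D\end{pmatrix}$. Write $d=(d',d'')$. For the block $P$-property, use $A$ if $d'\ne0$ and $D$ otherwise. For scalability, use the weights of $A$ together with $\tau$ times the weights of $D$. The resulting form is at least
$$c_1\|d'\|^2-\tau c_2\|d'\|\|d''\|+\tau c_3\|d''\|^2,$$
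with $c_1,c_3>0$. This is positive definite for small $\tau>0$.

(b) Order the strongly connected components so that $M$ is triangular. By (a), we may assume $m\le2$, and the case $m=1$ is immediate. Let $m=2$, and choose $\delta>0$ with $\max\{q_1(d),q_2(d)\}\ge\delta\|d\|^2$.

Yuan's lemma (Yuan, 1990) states that two real quadratic forms with nonnegative maximum have a positive semidefinite convex combination. Apply it to the forms $q_j-\delta\|\cdot\|^2$. Then $\theta q_1+(1-\theta)q_2$ is positive definite for some $\theta\in[0,1]$, and hence for some $\theta\in(0,1)$. ∎

Let $J$ be a nonempty set of blocks and $a=(a^j)_{j\in J}$ with $a^j\in\mathbb R^{n_j}$. Define $U_a:\mathbb R^J\to\mathbb R^n$ by $(U_ar)^j=r_ja^j$ for $j\in J$, with all other blocks zero. Put
$$N_M^J(a)=U_a^TMU_a=\big(\langle a^j,M_{jk}a^k\rangle\big)_{j,k\in J}.$$
Since $r_j(N_M^J(a)r)_j=q_j(U_ar)$, we obtain
$$M\text{ is a block }P\text{-matrix and all }a^j\ne0\quad\Longrightarrow\quad N_M^J(a)\text{ is a }P\text{-matrix}.\tag{1}$$

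**Lemma 2.2.2.**

(a) A $C^1$ map on $K$ with block $P$-matrix Jacobians is a generalized $P$-function.

(b) A uniform limit of generalized $P$-functions is a generalized $P_0$-function.

(c) If $F$ is a $C^1$ generalized $P_0$-function, $z\in\operatorname{int}K$ and $\eta>0$, then $DF(z)+\eta I$ is a block $P$-matrix.

*Proof.* (a) Given $y\ne z$, take $J=\{j:y^j\ne z^j\}$ and $a^j=z^j-y^j$. By (1) and Theorem 2.1.1, the map $r\mapsto U_a^TF(y+U_ar)$ is a $P$-function on $[0,1]^J$. Compare its values at $0$ and $(1,\dots,1)$.

(b) For a fixed pair of points, one index works for infinitely many members of the sequence. It then works in the limit.

(c) Let $d\ne0$ and apply Definition 2.1.2 to $z$ and $z+\tau d$. One index $j$ works along a sequence $\tau\downarrow0$. For this index, $d^j\ne0$ and $\langle d^j,(DF(z)d)^j\rangle\ge0$. ∎

### 2.3. Determinant forms

**Definition 2.3.1.** The *determinant form* of $M$ on $J$ is $\Phi_M^J(a)=\det N_M^J(a)$.

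This polynomial is *multiquadratic*, that is, homogeneous of degree two in each $a^j$. We use two convex cones of multiquadratic forms.

- $\Sigma_J$ consists of the sums of squares of forms that are linear in each $a^j$.
- For $|J|\ge2$, $\Pi_J$ consists of the sums of products $\Phi'\Phi''$. Here $\Phi'$ and $\Phi''$ are nonnegative multiquadratic forms on complementary nonempty subsets of $J$. The subsets may differ from term to term.

Both cones are closed. Indeed, normalize each square, and each factor of a product, to have mean one on the corresponding product of unit spheres. The normalized generators form a compact set. Their convex hull is compact and does not contain zero, so it generates a closed cone.

**Lemma 2.3.1.**

(a) If $M$ is scalable, then $\Phi_M^J\in\Sigma_J$.

(b) If $M$ is a block $P$-matrix and $\operatorname{fb}(M)<|J|$, then $\Phi_M^J\in\Pi_J$.

*Proof.* (a) Rescaling the block rows multiplies $\Phi_M^J$ by a positive constant. We may therefore assume that $M=S+R^TR$ with $S$ skew-symmetric. Put $A=U_a^TSU_a$ and $B=RU_a$. Taking a Schur complement, and then expanding in the diagonal entries of the identity block, gives
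$$\det(A+B^TB)=\det\begin{pmatrix}A&B^T\\-B&I\end{pmatrix}=\sum_L\det\begin{pmatrix}A&B_L^T\\-B_L&0\end{pmatrix}.\tag{2}$$
Here $L$ runs over all sets of rows of $B$, and $B_L$ consists of those rows.

Each matrix in the sum is skew-symmetric. Its determinant is zero if its order is odd, and is the square of its Pfaffian otherwise. Each index occurs exactly once in each term of a Pfaffian, so these Pfaffians are linear in every $a^j$.

(b) The graph induced on $J$ is not strongly connected. Hence $N_M^J(a)$ is triangular with respect to a partition $J=J'\cup J''$ into nonempty sets that do not depend on $a$. Thus $\Phi_M^J=\Phi_M^{J'}\Phi_M^{J''}$, and both factors are nonnegative by (1). ∎

## 3. Approximation of generalized $P_0$ VI problems

We first remove all scalar blocks from the feedback cycles, at an arbitrarily small cost in the uniform norm.

**Theorem 3.1.** Let $F$ be a continuous generalized $P_0$-function on $K$. Assume that $F$ is $C^1$ or that $v\le1$. Then for every $\varepsilon>0$ there is a $C^1$ map $E$ such that, at each $z\in K$:

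(i) $\|E(z)-F(z)\|<\varepsilon$;

(ii) $DE(z)$ is a block $P$-matrix;

(iii) in the graph of $DE(z)$, every scalar block has either no incoming arc or no outgoing arc.

If $v\le1$, then $E$ can be chosen of class $C^\infty$.

*Proof.* **Step 1: enlarging the domain.** Choose $z_0\in\operatorname{int}K$, $\kappa\in(0,1)$ and $\eta>0$. The map
$$z\mapsto F\big(z_0+\kappa(z-z_0)\big)+\eta z$$
is a generalized $P$-function on the product $K'=z_0+\kappa^{-1}(K-z_0)$, whose interior contains $K$. It tends to $F$ uniformly on $K$ as $\kappa\to1$ and $\eta\to0$.

We may thus assume that $F$ is a continuous generalized $P$-function on $K'$. In the $C^1$ case we may also assume, by Lemma 2.2.2(c), that its Jacobians in $\operatorname{int}K'$ are block $P$-matrices.

Write $z=(x,t)$, where $x$ collects the vector blocks and $t\in\mathbb R^p$ the scalar blocks. Either part may be absent. Accordingly, write $F=(G,f)$ and $K'=X\times Q$, where $Q$ is a box. Let $b$ bound all $|f_i|$ on $K'$. Fix an open convex product $\Omega\supset K$ whose closure lies in $\operatorname{int}K'$.

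**Step 2: a proximal step with two staircases.** Let $h>0$. Choose nondecreasing $C^\infty$ functions $\alpha,\gamma:\mathbb R\to\mathbb R$ that fix every point of $h\mathbb Z$ and satisfy
$$\operatorname{supp}\alpha'\subset h\mathbb Z+[0,h/4],\qquad \operatorname{supp}\gamma'\subset h\mathbb Z+[h/2,3h/4].$$
Both are within $h$ of the identity. Every real number has a neighborhood on which at least one of them is constant. We apply them to vectors componentwise.

Let $\lambda>0$. For $(x,t)\in K'$, the map
$$s\mapsto f(x,s)-\alpha\Big(\frac{t-s}{\lambda}\Big)\tag{3}$$
is a $P$-function on $Q$. Indeed, $f(x,\cdot)$ is one, and the $i$th added term is a nondecreasing function of $s_i$. By Proposition 2.1.1, the VI on $Q$ defined by (3) has a unique solution $s(x,t)$. The solution map has closed graph and $Q$ is compact, so it is continuous. Put
$$u(x,t)=\frac{t-s(x,t)}{\lambda}.$$

If $s_i<t_i$, then $s_i$ is not the upper endpoint of its interval, so the $i$th component of (3) is nonnegative. This gives $\alpha(u_i)\le b$, and hence $0<u_i\le b+h$. The case $s_i>t_i$ is symmetric. Therefore
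$$|s_i-t_i|\le\lambda(b+h).\tag{4}$$

Take $\lambda$ so small that $s(x,t)\in\operatorname{int}Q$ for all $(x,t)\in\Omega$. On $\Omega$ we then have
$$f(x,s)=\alpha(u),\qquad t=s+\lambda u.\tag{5}$$
Define
$$g(x,t)=G(x,s(x,t)),\qquad H(x,t)=\big(g(x,t),\,\gamma(u(x,t))\big).$$
By (5), $H(x,t)$ differs from $F(x,s(x,t))$ by at most $2h\sqrt p$. By (4) and the uniform continuity of $F$, we can choose $h$ and $\lambda$ so that $H$ is as close to $F$ on $K$ as we wish.

**Step 3: the vector blocks.** Fix $t$, and compare two points $(x,t)\ne(x',t)$ of $\Omega$. Denote differences by $\Delta$. By (5),
$$\Delta s_i\,\Delta\big(f_i(x,s)\big)=-\lambda\,\Delta u_i\,\Delta\big(\alpha(u_i)\big)\le0\qquad(i=1,\dots,p).$$
So the strict inequality in Definition 2.1.2, for the pair $(x,s(x,t))$ and $(x',s(x',t))$, must hold in a vector block. Hence $g(\cdot,t)$ is a generalized $P$-function. In particular, it is monotone if $v=1$.

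Now suppose that $F$ is $C^1$. The Jacobian of (3) with respect to $s$ is a $P$-matrix plus a nonnegative diagonal matrix, so it is nonsingular. By the implicit function theorem, $s$ and $H$ are $C^1$ on $\Omega$.

For $\dot x\ne0$, let $\dot s=D_xs\,\dot x$ and $d=(\dot x,\dot s)$. Differentiating (5) gives
$$DF(x,s)\,d=\Big(D_xg\,\dot x,\ \big(-\lambda^{-1}\alpha'(u_i)\dot s_i\big)_{i=1}^p\Big).$$
All scalar blocks again contribute nonpositive products. Since $DF(x,s)$ is a block $P$-matrix, so is $D_xg$.

**Step 4: the scalar blocks.** Fix $z_*\in\Omega$. Let $A$ be the set of indices $i$ such that $\alpha$ is constant near $u_i(z_*)$. Choose open intervals $T_i\ni u_i(z_*)$ on which $\alpha$ is constant if $i\in A$, and on which $\gamma$ is constant if $i\notin A$. By continuity, there is an open box $W\subset\Omega$ around $z_*$ such that
$$\frac{t_i'-s_i(z)}{\lambda}\in T_i\qquad\text{for all }i\text{ and all }z,\ z'=(x',t')\text{ in }W.$$

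Suppose that $z,z'\in W$ differ only in the coordinates $t_A=(t_i)_{i\in A}$. Then $s(z)$ is also a zero of the map (3) associated with $z'$. Uniqueness gives $s(z')=s(z)$. Thus $s$ is independent of $t_A$ on $W$. Since $H_i=\gamma((t_i-s_i)/\lambda)$, the following hold on $W$:

(A1) for $i\notin A$, the scalar component $H_i$ is constant;

(A2) the vector part $g$ is independent of $t_A$;

(A3) for $i\in A$, the component $H_i$ is nondecreasing in $t_i$ and independent of $t_k$ for all $k\in A\setminus\{i\}$.

**Step 5: conclusion.** If $v\le1$, we first smooth $H$. By compactness, there is $\delta>0$ such that each ball of radius $2\delta$ centered in $K$ lies in one of the boxes $W$. Convolve $H$ with a nonnegative $C^\infty$ kernel of mass one, supported in a ball of sufficiently small radius less than $\delta$.

Properties (A1)–(A3), and the monotonicity of $g(\cdot,t)$, are preserved by averaging translates. They therefore hold for the smoothed map near each point of $K$, with the set $A$ of the corresponding box. We keep the names $H$ and $g$.

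In either case, put $E(z)=H(z)+\eta' z$ with $\eta'>0$ small enough for (i). At a point of $K$, order the variables as $(t_{A^c},x,t_A)$. By (A1)–(A3),
$$DE=\begin{pmatrix}\eta' I&0&0\\ *&D_xg+\eta' I&0\\ *&*&\Lambda\end{pmatrix},$$
where $\Lambda$ is diagonal with positive entries. This proves (iii). The middle group is a block $P$-matrix by Step 3, so Lemma 2.2.1(a) gives (ii). ∎

**Remark 3.1.** If $\alpha$ and $\gamma$ were both the identity, (3) would be the ordinary proximal subproblem in the scalar variables, and $H$ would be a partial Yosida regularization. Separating the supports of $\alpha'$ and $\gamma'$ prevents a scalar block from receiving and transmitting a variation at the same point. The resulting fine layers resemble the laminates of the calculus of variations (Müller, 1999).

We turn to the obstructions. The next lemma is a version of the weak continuity of minors (see Ball, 1977). Injectivity replaces the usual bound on the derivatives, which is not available here.

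**Lemma 3.1.** Let $F_k$ be $C^1$ maps on $K$ with block $P$-matrix Jacobians, converging uniformly to a $C^1$ map $F$. Let $V\subset K$ be a product of closed balls, one in each block. Then, for every $J$ and $a$,
$$\int_V\Phi^J_{DF_k(z)}(a)\,dz\longrightarrow\int_V\Phi^J_{DF(z)}(a)\,dz .$$

*Proof.* By homogeneity we may assume that all $a^j$ are unit vectors, so that $U=U_a$ is an isometric embedding. For $y$ orthogonal to the range of $U$, the set $R_y=\{r:y+Ur\in V\}$ is empty or a closed box. Suppose that it has interior points, and define on it
$$\psi_k(r)=U^TF_k(y+Ur),\qquad\psi(r)=U^TF(y+Ur).$$
The Jacobian determinants of these maps are the integrands in the statement. By (1) and Theorem 2.1.1, $\psi_k$ is injective with positive Jacobian determinant. Hence
$$\int_{R_y}\det D\psi_k\,dr=\operatorname{vol}\psi_k(R_y).\tag{6}$$
All the sets $\psi_k(R_y)$ lie in one ball, independent of $k$ and $y$.

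The compact set $\psi(\partial R_y)$ has measure zero. For $c$ outside it, the stability of the Brouwer degree (Lloyd, 1978) gives, for all large $k$,
$$\mathbf 1_{\psi_k(R_y)}(c)=\deg(\psi_k,\operatorname{int}R_y,c)=\deg(\psi,\operatorname{int}R_y,c).$$
By dominated convergence and the area formula, the quantity (6) tends to
$$\int\deg(\psi,\operatorname{int}R_y,c)\,dc=\int_{R_y}\det D\psi\,dr .$$
The quantities (6) are uniformly bounded, and they vanish for $y$ outside a bounded set. Integrating over $y$ and using dominated convergence once more proves the lemma. ∎

**Theorem 3.2.** Let $F$ be $C^1$ on $K$ and let $z\in\operatorname{int}K$.

(a) If $F$ is a uniform limit of locally scalable maps, then $\Phi^J_{DF(z)}\in\Sigma_J$ for every $J$.

(b) If $F$ is a uniform limit of maps in $\mathcal P_r$, then $\Phi^J_{DF(z)}\in\Pi_J$ whenever $|J|>r$.

*Proof.* Let $F_k$ be the approximating maps, and let $\mathcal C$ be the relevant closed convex cone. By Lemma 2.3.1, the mean of $\Phi^J_{DF_k}$ over any product of balls $V\subset K$ lies in $\mathcal C$.

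In the finite-dimensional space of multiquadratic forms, pointwise convergence implies convergence of the coefficients. By Lemma 3.1, the mean of $\Phi^J_{DF}$ over $V$ therefore lies in $\mathcal C$. Now let $V$ shrink to $z$. ∎

The next two examples violate these conditions. In both, every block has dimension two, and we evaluate determinant forms at $a^j=(1,x_j)$. Both matrices satisfy
$$q_j(d)\le0\ \text{ for all }j\quad\Longrightarrow\quad q_j(d)=0\ \text{ for all }j.\tag{7}$$
Condition (7) makes $z\mapsto Mz$ a generalized $P_0$-function. Indeed, for $d\ne0$ either some $q_j(d)$ is positive, or every nonzero block of $d$ satisfies Definition 2.1.2.

**Example 1.** Let $m=3$, write $d^j=(\xi_j,\zeta_j)$, and read indices modulo 3. Define $M$ by
$$(Md)^j=\big(2\xi_{j+1}-\xi_{j-1},\ \ 2\zeta_j-2\zeta_{j+1}+\zeta_{j-1}\big).\tag{8}$$
We claim that $M$ satisfies (7), and that $\Phi^J_{M+\epsilon I}\notin\Sigma_J$ for $J=\{1,2,3\}$ and $0\le\epsilon\le1/25$.

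Direct expansion gives, for each $j$,
$$q_j+2q_{j+1}+4q_{j+2}=7\xi_j\xi_{j+2}+\big(2\zeta_j^2+4\zeta_{j+1}^2+8\zeta_{j+2}^2-7\zeta_j\zeta_{j+2}\big).$$
The form in parentheses is positive definite, since $7^2<4\cdot2\cdot8$.

Suppose that all $q_j\le0$. If $\zeta\ne0$, the three products $\xi_1\xi_2$, $\xi_2\xi_3$, $\xi_3\xi_1$ are negative. This is impossible, because their product is a square. So $\zeta=0$ and the three products are nonpositive, which forces some $\xi_j$ to vanish. By cyclic symmetry, take $\xi_3=0$. Then $q_1=2\xi_1\xi_2$, $q_2=-\xi_1\xi_2$ and $q_3=0$, so all three are zero. This proves (7).

Put $A_j=\epsilon+(2+\epsilon)x_j^2$ and $B_j=1-x_{j+1}x_{j+2}$. The determinant form of $M+\epsilon I$ is
$$\Phi=\det\begin{pmatrix}A_1&2B_3&-B_2\\-B_3&A_2&2B_1\\2B_2&-B_1&A_3\end{pmatrix}=A_1A_2A_3+7B_1B_2B_3+2\sum_{j=1}^3A_jB_j^2 .$$
Let $c_0$ be its constant term and $c_4$ the common coefficient of the monomials $x_i^2x_k^2$, $i<k$. For $0\le\epsilon\le1/25$,
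$$c_0=7+6\epsilon+\epsilon^3\le8,\qquad c_4=\epsilon(2+\epsilon)^2+2\epsilon\le\tfrac14 .$$
The homogeneous part of degree two is
$$\Phi_2=(2+\epsilon)(2+\epsilon^2)\sum_jx_j^2-(7+4\epsilon)\sum_{i<k}x_ix_k,$$
so that
$$\Phi_2(1,1,1)=-9-3\epsilon(2-2\epsilon-\epsilon^2)\le-9.\tag{9}$$

Suppose that $\Phi=\sum_\nu\sigma_\nu^2$, where
$$\sigma_\nu=b_\nu+\ell_\nu(x)+\sum_{i<k}b_\nu^{ik}x_ix_k+b_\nu'x_1x_2x_3$$
and each $\ell_\nu$ is linear. Comparing coefficients gives $\sum_\nu b_\nu^2=c_0$, $\sum_\nu(b_\nu^{ik})^2=c_4$ and
$$\Phi_2=\sum_\nu\ell_\nu^2+2\sum_{i<k}\Big(\sum_\nu b_\nu b_\nu^{ik}\Big)x_ix_k .$$
By the Cauchy–Schwarz inequality,
$$\Phi_2(1,1,1)\ge-6\sqrt{c_0c_4}\ge-6\sqrt2>-9 .$$
This contradicts (9) and proves the claim.

**Example 2.** For every $m\ge2$, we construct a monotone matrix $M$ with $\Phi_M^J\notin\Pi_J$, where $J=\{1,\dots,m\}$.

For $1\le j<m$, let $S_{j,j+1}=-S_{j+1,j}$ be $\operatorname{diag}(1,0)$ if $j$ is odd and $\operatorname{diag}(0,1)$ if $j$ is even. Let all other blocks of $S$ be zero.

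- If $m$ is even, obtain $M$ from $S$ by adding $\operatorname{diag}(0,1)$ to block $(1,m)$ and subtracting it from block $(m,1)$.
- If $m$ is odd, let $M=S+ee^T$, where $e^1=(0,1)$, $e^m=(1,0)$, and the other blocks of $e$ are zero.

In both cases $\sum_jq_j\ge0$, so (7) holds.

For even $m$, the matrix $N_M^J(a)$ is skew-symmetric. For odd $m$, formula (2) reduces its determinant to that of a single skew-symmetric matrix of order $m+1$. In each case the Pfaffian has two terms, given by the two alternating matchings of an even cycle. (For $m=2$ it is the single entry $1+x_1x_2$.) The terms are $1$ and $x_1\cdots x_m$. Thus
$$\Phi_M^J=(1+x_1x_2\cdots x_m)^2 .$$

If this form belonged to $\Pi_J$, some nonzero product $\Phi'(x_{J'})\Phi''(x_{J''})$ would vanish wherever $x_1\cdots x_m=-1$.

Consider the points $x_{J'}$ with nonzero coordinates at which $\Phi'\ne0$. They form an open dense subset of $(\mathbb R\setminus\{0\})^{J'}$. The product of the coordinates is a continuous open surjection onto $\mathbb R\setminus\{0\}$. Its values at these points therefore form an open dense subset of $\mathbb R\setminus\{0\}$. The same holds for $J''$. We can thus pick one value from each set so that their product is $-1$, which is a contradiction.

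**Remark 3.2.** The comparison of coefficients in Example 1 is the classical way to show that a nonnegative form is not a sum of squares (see Choi & Lam, 1977). The use of such forms in the calculus of variations goes back to Terpstra (1939). Example 2 is modeled on the Greenberger–Horne–Zeilinger state, with $\Pi_J$ in the role of the biseparable states (see Gühne & Tóth, 2009).

We can now prove the classification.

**Theorem 3.3.** Let $K$ be a compact convex product with nonempty interior, having $v$ vector blocks and any number of scalar blocks.

(a) Every $C^1$ generalized $P_0$-function on $K$ is a uniform limit of locally scalable maps if and only if $v\le2$. In that case the approximating maps can be chosen polynomial.

(b) Let $r\ge1$. Every $C^1$ generalized $P_0$-function on $K$ is a uniform limit of maps in $\mathcal P_r$ if and only if $v\le r$.

(c) If $v\le1$, the approximations in (a) and (b) exist for every continuous generalized $P_0$-function.

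When approximation fails in (a) or (b), it fails for a linear generalized $P$-function. In (b), this function can be chosen strongly monotone.

*Proof.* In the Jacobians given by Theorem 3.1, no scalar block lies on a cycle. Hence $E\in\mathcal P_{\max\{v,1\}}$. This proves sufficiency in (b).

If $v\le2$, then $E$ is locally scalable by Lemma 2.2.1(b). The set $DE(K)$ is a compact subset of the open set of scalable matrices. Polynomial maps approximate $E$ and $DE$ simultaneously and uniformly on $K$, so all sufficiently close ones are locally scalable. This proves sufficiency in (a). It also proves (c), since Theorem 3.1 needs only continuity when $v\le1$.

Suppose that $v\ge3$. Place the matrix of Example 1 on the first two coordinates of three vector blocks, and set all other entries to zero. The resulting matrix $M$ still satisfies (7), so $M+\epsilon I$ defines a generalized $P$-function for $\epsilon>0$.

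For $\epsilon\le1/25$, its determinant form on these three blocks is not a sum of squares, because its restriction to the first two coordinates is not. Theorem 3.2(a) excludes approximation by locally scalable maps.

Finally, suppose that $v>r$. Place the matrix of Example 2, with $m=v$, on the set $J$ of all vector blocks in the same way. Restriction shows again that $\Phi_M^J\notin\Pi_J$. Since $\Pi_J$ is closed, the same holds for the strongly monotone matrix $M+\epsilon I$ when $\epsilon>0$ is small. Theorem 3.2(b) completes the proof. ∎

Together with Lemma 2.2.2, this gives a characterization of Weierstrass type.

**Corollary 3.1.** Assume that $F$ is continuous and $v\le1$, or that $F$ is $C^1$ and $v=2$. Then $F$ is a generalized $P_0$-function on $K$ if and only if it is a uniform limit on $K$ of locally scalable polynomial maps.

We close with the consequences for the PPA. Given $z_{k-1}$ and $\rho_k>0$, its next iterate solves the VI on $K$ with the map $z\mapsto\rho_kF(z)+z-z_{k-1}$.

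**Corollary 3.2.**

(a) Let $F$ be a generalized $P_0$-function satisfying the assumptions of Corollary 3.1. Choose locally scalable polynomial maps $F_k\to F$ uniformly on $K$, a point $z_0\in K$, and positive numbers $\rho_k\to\infty$. Then each map
$$z\mapsto\rho_kF_k(z)+z-z_{k-1}$$
is polynomial and locally scalable, its VI on $K$ has a unique solution $z_k$, and $\operatorname{dist}(z_k,\mathrm{SOL}(K,F))\to0$.

(b) If $v\ge3$, there is a linear generalized $P_0$-function $F$ with the following property. For every $\rho\ge25$ and $y\in\mathbb R^n$, the map $z\mapsto\rho F(z)+z-y$ is not a uniform limit on $K$ of locally scalable maps.

*Proof.* (a) Weights that work for $DF_k(z)$ also work for $\rho_kDF_k(z)+I$. Unique solvability follows from Lemma 2.2.2(a) and Proposition 2.1.1. For all $z\in K$,
$$\big\langle F_k(z_k)+\rho_k^{-1}(z_k-z_{k-1}),\,z-z_k\big\rangle\ge0 .$$
Since $K$ is compact, passing to the limit shows that every accumulation point solves $\mathrm{VI}(K,F)$. The assertion on distances follows.

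(b) Use the matrix $M$ of Example 1, extended by zeros. The Jacobian of the regularized map is $\rho(M+\rho^{-1}I)$, so Example 1 and Theorem 3.2(a) apply. ∎

Density also shows that pointwise conditions on the Jacobian do not restore the global behavior of the monotone PPA, even when they exclude all feedback.

**Example 3.** Let $K=[-1,1]^3$ with scalar blocks, and let $(Cz)_i=z_{i+1}$, with indices modulo 3. This is a $P_0$-function, because the principal minors of $C$ are nonnegative. Theorem 3.1 gives a $C^\infty$ map $E\in\mathcal P_1$ with $\|E(z)-Cz\|\le1/16$ on $K$.

Brouwer's theorem, applied to $z\mapsto z-C^{-1}E(z)$, gives a zero $z^*$ of $E$ with $\|z^*\|\le1/16$. It is the unique solution of $\mathrm{VI}(K,E)$.

Let $\delta(z)$ be the distance from $z$ to the line $\mathbb R(1,1,1)$. Let $y$ be the proximal iterate of $z\in K$ for $E$, with $0<\rho\le1/2$, and suppose that $\delta(y)<1/4$.

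If $y_i=1$, then $y_{i+1}>1/2$, so $\rho E_i(y)+y_i-z_i>0$. This violates the VI at an upper bound. The case $y_i=-1$ is symmetric. Hence $y$ is an interior point and $z=y+\rho E(y)$. Since $C$ is a rotation through $2\pi/3$ about the line,
$$\delta(z)\le\sqrt{1-\rho+\rho^2}\;\delta(y)+\frac{\rho}{16}<\Big(1-\frac\rho4\Big)\frac14+\frac\rho{16}=\frac14 .$$
Thus proximal steps never leave the set $\{z\in K:\delta(z)\ge1/4\}$. From any starting point in this set, and for any parameters $\rho_k\in(0,1/2]$, the PPA stays at distance at least $3/16$ from $z^*$.

## 4. Conclusion

For $C^1$ data on compact convex products with nonempty interior, the number of vector blocks decides whether generalized $P_0$ problems are limits of locally monotone ones. With at most two vector blocks they always are. With three or more, the matrix (8) shows that they need not be. Feedback through scalar blocks can always be removed by a small uniform perturbation, whereas feedback through all the vector blocks can be unavoidable.

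Our results for merely continuous data require at most one vector block, and we give no bound on the degree of the approximating polynomials. Two questions remain.

(Q1) With two or more vector blocks, is every continuous generalized $P_0$-function a uniform limit of $C^1$ generalized $P_0$-functions? A positive answer for two vector blocks would extend Theorem 3.3(a) to all continuous data.

(Q2) With three or more vector blocks, which conditions must be added to Theorem 3.2(a) to characterize the limits of locally scalable maps?

## REFERENCES

Ball, J. M. (1977). Convexity conditions and existence theorems in nonlinear elasticity. *Archive for Rational Mechanics and Analysis, 63*, 337-403.

Barker, G. P., Berman, A., & Plemmons, R. J. (1978). Positive diagonal solutions to the Lyapunov equations. *Linear and Multilinear Algebra, 5*, 249-256.

Choi, M. D., & Lam, T. Y. (1977). Extremal positive semidefinite forms. *Mathematische Annalen, 231*, 1-18.

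Doyle, J. (1982). Analysis of feedback systems with structured uncertainties. *IEE Proceedings D, 129*, 242-250.

Facchinei, F., & Kanzow, C. (1999). Beyond monotonicity in regularization methods for nonlinear complementarity problems. *SIAM Journal on Control and Optimization, 37*, 1150-1161.

Facchinei, F., & Pang, J. S. (1998). *Total stability of variational inequalities* (Preprint).

Facchinei, F., & Pang, J. S. (2003). *Finite-Dimensional Variational Inequalities and Complementarity Problems*. New York, NY: Springer.

Fiedler, M., & Pták, V. (1962). On matrices with non-positive off-diagonal elements and positive principal minors. *Czechoslovak Mathematical Journal, 12*, 382-400.

Gale, D., & Nikaido, H. (1965). The Jacobian matrix and global univalence of mappings. *Mathematische Annalen, 159*, 81-93.

Giorgi, G. (2003). Stable and related matrices in economic theory. *Control and Cybernetics, 32*(2).

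Gühne, O., & Tóth, G. (2009). Entanglement detection. *Physics Reports, 474*, 1-75.

Lloyd, N. G. (1978). *Degree Theory*. Cambridge, England: Cambridge University Press.

Moré, J., & Rheinboldt, W. (1973). On P- and S-functions and related classes of n-dimensional nonlinear mappings. *Linear Algebra and Its Applications, 6*, 45-68.

Müller, S. (1999). Variational models for microstructure and phase transitions. In *Calculus of Variations and Geometric Evolution Problems* (Lecture Notes in Mathematics 1713, pp. 85-210). Berlin: Springer.

Ravindran, G., & Gowda, M. S. (2000). Regularization of $P_0$-functions in box variational inequality problems. *SIAM Journal on Optimization, 11*, 748-760.

Rockafellar, R. T. (1976). Monotone operators and the proximal point algorithm. *SIAM Journal on Control and Optimization, 14*, 877-898.

Terpstra, F. J. (1939). Die Darstellung biquadratischer Formen als Summen von Quadraten mit Anwendung auf die Variationsrechnung. *Mathematische Annalen, 116*, 166-180.

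Tran, H. M., Pham, D. K., & Huynh, P. T. (2023). Proximal point algorithm for the generalized $P_0$ variational inequalities problems. *Ho Chi Minh City University of Education Journal of Science, 20*(3), 491-504.

Yamashita, N., Imai, J., & Fukushima, M. (2001). The proximal point algorithm for the $P_0$ complementarity problem. In M. C. Ferris, O. L. Mangasarian, & J. S. Pang (Eds.), *Complementarity: Applications, Algorithms and Extensions* (pp. 361-379). Boston, MA: Springer.

Yuan, Y. (1990). On a subproblem of trust region algorithms for constrained optimization. *Mathematical Programming, 47*, 53-63.
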